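# Cross-Validated Bernstein Penalization: The Oracle Property without a Prescribed Tuning Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2013) proved the oracle property of least squares with a Bernstein penalty when the dimension is fixed and the tuning parameters are prescribed powers of the sample size. We show that when the dimension diverges, the regularization parameter can be left to ordinary $K$-fold cross-validation. Under a correlated Gaussian design and errors with finite variance, the cross-validated estimator has the oracle property as soon as one value on the search grid has it at the training sample size. The result holds for every fixed $K\ge2$ and needs no regular variation of the penalty. Its analogue in fixed dimension is false. For independent predictors and bounded sparsity, the signal strength it requires is within the factor $\sqrt{K/(K-1)}$ of the information-theoretic limit. In fixed dimension, we replace Zhang's tuning conditions by necessary and sufficient ones.

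## 1. Introduction

A sparse estimator has the *oracle property* if it finds the relevant variables and estimates their coefficients as well as if they had been known in advance. Fan and Li (2001) established this property for nonconvex penalties. Zhang (2013) observed that the logarithmic, exponential, linear-fractional and kinetic energy plus penalties are all Bernstein functions, and proved one oracle theorem covering them. High-dimensional theories of concave penalties are due to Zhang and Zhang (2012) and Fan, Xue and Zou (2014), among others.

These theorems concern tuning parameters that obey prescribed rates. Recent statements that admit data-dependent tuning, such as that of Yüzbaşı (2026), assume that the selected value falls in a prescribed range. In practice the parameter is usually chosen by $K$-fold cross-validation, for which the available selection theory is mostly negative. In fixed dimension it selects too many variables with positive probability (Shao, 1993; P. Zhang, 1993), and so does generalized cross-validation for SCAD (Wang, Li and Tsai, 2007). Consistent tuning in high dimension has accordingly relied on information criteria with a diverging multiplier (Wang, Kim and Li, 2013; Fan and Tang, 2013), or on splits that reserve almost all the data for validation (Feng and Yu, 2019).

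In this paper we prove that ordinary $K$-fold cross-validation does give the oracle property once the number of predictors $p$ tends to infinity. Each training fit uses $m=n(K-1)/K$ observations. Cross-validation forces the threshold of the penalty up to the training noise level $\sigma\sqrt{2\log p/m}$. This exceeds the noise level of the full sample by a fixed factor, and the margin removes every irrelevant variable from the final fit. We also prove that the selected penalty has negligible bias, and that the global minimizer does not jump to another model when the held-out data are restored.

The closest positive results that we know are the following. Yang (2007) showed that the validation sample need not dominate when the competing procedures converge at different rates. Zou, Wang and Li (2020) proved that sample splitting selects the number of change points consistently, because the cost of overfitting diverges. Meinshausen (2007) bounded the loss of the cross-validated relaxed lasso and argued that removing shrinkage reconciles prediction with selection. Chetverikov, Liao and Chernozhukov (2021) obtained estimation rates for the cross-validated lasso. To our knowledge, the oracle property has not been proved before for a concave penalty tuned by $K$-fold cross-validation with fixed $K$.

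Section 2 defines the estimators. Section 3 gives their asymptotic properties, and Section 4 concludes. The proofs are in the appendices.

## 2. Sparse Estimation with Bernstein Penalties

Consider the model $y=Xb^*+\varepsilon$, where $X$ is $n\times p$. The errors are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. Put
$$A=\{j:b_j^*\ne0\},\qquad r=|A|,\qquad a=\min_{j\in A}|b^*_j|.$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.1 Penalties and Threshold Levels

A Bernstein function is a nonnegative function on $(0,\infty)$ with a completely monotone derivative. Let $\Phi$ be a nonzero Bernstein function with $\Phi(0)=\Phi(0+)=0$ and $\Phi(t)/t\to0$ as $t\to\infty$. Given any positive sequence $\alpha_n$, define
$$P_\lambda(t)=\lambda\,\frac{\Phi(\alpha_nt)}{\Phi(\alpha_n)}.$$
On a sample of size $N$, the estimator is a global minimizer of
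$$F(b)=\frac1{2N}\|y-Xb\|^2+\sum_{j=1}^pP_\lambda(|b_j|).\tag{1}$$
For $N=n$ and $\eta_n=2n\lambda$, this is the estimator of Zhang (2013).

The penalty is strictly concave. If the active columns of $b$ are linearly dependent, moving along a null direction until a coordinate vanishes therefore lowers $F$. On each linearly independent support $F$ is coercive. Hence global minimizers exist and have at most $N$ nonzero entries.

Following Zhang and Zhang (2012), we define the threshold level of a penalty $P$, and we also name the noise level:
$$\tau(P)=\inf_{t>0}\Big\{\frac t2+\frac{P(t)}t\Big\},\qquad \ell_N=\sigma\sqrt{\frac{2\log p}N}.$$

**Definition 1.** Let $b^o$ be the least squares estimator supported on $A$. An estimator $b$ computed from the same sample has the *oracle property* if
$$\Pr(\operatorname{supp}b=A)\to1\qquad\text{and}\qquad\sqrt N\,\|b-b^o\|\xrightarrow{p}0.$$

In fixed dimension this is equivalent, for minimizers of (1), to selection consistency together with the oracle's normal limit (see Appendix B).

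### 2.2 Cross-Validation

Fix $K\ge2$. Split the observations into folds $V_1,\dots,V_K$ of size $n/K$, and put $m=n-n/K$. Let $F_{k,\lambda}$ be criterion (1) on the data outside $V_k$. Let $b_k(\lambda)$ be a global minimizer, chosen from those data by the same rule for every $k$. The index $k=0$ refers to the full sample, so that
$$F_{0,\lambda}=\frac1K\sum_{k=1}^KF_{k,\lambda}.\tag{2}$$
Given a deterministic finite grid $\Lambda=\Lambda_n\subset(0,\infty)$, let $\hat\lambda$ be any minimizer over $\Lambda$ of
$$\mathrm{CV}(\lambda)=\sum_{k=1}^K\sum_{i\in V_k}\{y_i-x_i^Tb_k(\lambda)\}^2.$$
The cross-validated estimator $\hat b$ is any global minimizer of $F_{0,\hat\lambda}$. As is customary, the loss is averaged and $\hat\lambda$ is carried to the full sample unchanged.

## 3. Asymptotic Properties

### 3.1 Fixed Dimension

We first determine all deterministic tuning sequences that work in the setting of Zhang (2013).

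**Theorem 2.** *Let $p$ be fixed, let the design be deterministic with $X^TX/n$ converging to a positive definite matrix, and let $P=P_{\lambda_n}$. The estimator (1) has the oracle property for every fixed $b^*$ if and only if*
$$nP(n^{-1/2})\to\infty,\qquad P(1)\to0,\qquad \sqrt n\,P'(t)\to0\ \text{ for every }t>0.\tag{3}$$

Zhang's theorem assumes that $\Phi'(0)=1$ and that $t^{1-\gamma}\Phi'(t)$ converges for some $\gamma\in[0,1)$. It takes $\eta_n\asymp n^{\gamma_1/2}$ and $\alpha_n\asymp n^{\gamma_2/2}$, where $\gamma_1,\gamma_2\in(0,1]$, $\gamma_1+\gamma_2>1+\gamma\gamma_2$, and $\gamma_1<1$ if $\gamma>0$. In that case
$$nP(n^{-1/2})\gtrsim n^{(\gamma_1+\gamma_2-1-\gamma\gamma_2)/2}/\log n .$$
Also, $\alpha_n\Phi'(\alpha_nt)/\Phi(\alpha_n)$ is bounded, and it tends to zero if $\gamma=0$. Thus (3) holds, and Theorem 2 contains that result. For the exponential penalty with $\gamma_2>0$, the exact range is $1-\min(\gamma_2,1)<\gamma_1<2$.

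### 3.2 Diverging Dimension

Now let $p$, $r\ge1$ and $b^*$ depend on $n$. Put $H=1+\log|\Lambda|$ and $R=r+H$. We assume that, for a constant $c_0\in(0,1)$:

**(A)** The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $\varepsilon$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[c_0,1/c_0]$.

**(B)** $p\to\infty$, $\ r\le p^{1-c_0}$, $\ H=o(\log p)$, $\ R\log^2p=o(\sqrt n)$, and $R\log R=o(\sqrt n\,a)$.

If the grid size and the nonzero coefficients are fixed, (B) says only that $p\to\infty$ and $\log p=o(n^{1/4})$. Our main result is the following.

**Theorem 3.** *Assume* (A) *and* (B). *Suppose that the training estimator $b_1(\lambda^\circ)$ has the oracle property for some deterministic sequence $\lambda^\circ\in\Lambda$. Then $\hat b$ has the oracle property. In particular:*

1. *Selection is consistent: $\Pr(\operatorname{supp}\hat b=A)\to1$.*
2. *For deterministic unit vectors $u\in\mathbb R^r$, $\ \sqrt n\,u^T\Sigma_{AA}^{1/2}(\hat b_A-b_A^*)\xrightarrow{d}N(0,\sigma^2)$.*

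*Moreover, $\tau(P_{\hat\lambda})\ge(1-o_p(1))\sqrt{K/(K-1)}\;\ell_n$.*

The procedure uses no knowledge of $\lambda^\circ$, $\sigma$, $r$ or $a$. The other grid points may be arbitrarily small or large. The condition $p\to\infty$ cannot be removed, as the following version of the classical negative result shows.

**Proposition 4.** *Assume* (A), *with $p$, $\Sigma$ and $b^*$ fixed and $1\le r<p$. Suppose $b_1(\lambda^\circ)$ has the oracle property. Then there is a two-point grid containing $\lambda^\circ$ for which $\limsup\Pr(\operatorname{supp}\hat b=A)<1$.*

### 3.3 Examples

The hypothesis on $\lambda^\circ$ can be checked through conditions of a familiar kind (compare Zhang and Zhang, 2012).

**Proposition 5.** *Assume* (A) *and* (B). *Then $b_1(\lambda^\circ)$ has the oracle property if $P=P_{\lambda^\circ}$ satisfies, for a fixed $\delta>0$,*
$$\tau(P)\ge(1+\delta)\ell_m,\qquad P(a)=o(a^2),\qquad\sqrt{nr}\,P'(a/2)\to0.$$

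Concavity gives $\sqrt n\,\tau(P)\ge\min(Q,\sqrt{2Q})$ with $Q=nP(n^{-1/2})$. Hence all of Zhang's tuning sequences qualify when the nonzero coefficients are fixed and $\log p=n^{o(1)}$. For weak signals, one explicit choice suffices.

**Corollary 6.** *Let $\Phi(t)=1-e^{-t}$, $\alpha_n=\sqrt n$ and $\Lambda=\{e^{-j/\log n}:j=0,\dots,\lceil2\log^2n\rceil\}$. Assume* (A), *$p\ge n$ and $(r+\log\log n)\log^2p=o(\sqrt n)$. Then $\hat b$ has the oracle property in each of the following cases:*

*(i) $\sqrt n\,a/(\sqrt{\log p}+r\log r)\to\infty$;*

*(ii) $\Sigma=I$, $r$ is bounded, and $a\ge(1+\delta)\sqrt{K/(K-1)}\;\ell_n$ for a fixed $\delta>0$.*

For $\Sigma=I$ and Gaussian errors, no method selects consistently over all supports when $a\le(1-\delta)\ell_n$ (Wang, Wainwright and Ramchandran, 2010). Roy, Tewari and Zhu (2023) attain this limit with best subset selection and with a two-stage screening method. By (ii), ten-fold cross-validation comes asymptotically within six percent of it.

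## 4. Conclusion

In fixed dimension, (3) describes exactly which tuning sequences give a Bernstein penalty the oracle property, and cross-validation can miss them. In diverging dimension, cross-validation succeeds whenever its grid contains one good value. The latter theorem concerns global minimizers under Gaussian designs and makes no claim about computation. Its margin $\sqrt{K/(K-1)}$ is small for large $K$, so it is compatible with the overselection seen at moderate $p$.

## Appendix A. Preliminary Results on Global Minimizers

Assume (A) and (B). We write "w.h.p." for "with probability tending to one", and $c,C$ for positive constants that do not depend on $n$.

Fix one of the $K+1$ samples, of size $N\in\{m,n\}$, and write
$$\Gamma=X^TX/N,\qquad h^o=b^o-b^*,\qquad e=y-Xb^o,\qquad z=X^Te/N,\qquad s=R\log^3p.$$
The singular values of an $N\times k$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound gives, w.h.p.,
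$$\max_j|\Gamma_{jj}-1|=o(1/\log p),\qquad \|X_T\|^2\le C(n+|T|\log p)\ \text{ for all }T.\tag{4}$$
The same bound, after splitting vectors into sorted blocks of size $\lceil s\rceil$, gives for each fixed $M$
$$|u^T(\Gamma-\Sigma)v|\le\varrho\|u\|\|v\|\quad\text{if }\ \|u\|_1\le M\sqrt s\|u\|\ \text{ and }\ \|v\|_1\le M\sqrt s\|v\|.\tag{5}$$
Here $\varrho=O(\sqrt{s\log p/n})=o(R^{-1/2})$. Computing variances conditionally on $X$ gives, for deterministic $u$,
$$\|h^o\|=O_p(\sqrt{r/n}),\qquad u^Th^o=O_p(\|u\|/\sqrt n),\qquad\|e\|^2/N\xrightarrow{p}\sigma^2.\tag{6}$$

Let $b$ be a global minimizer with penalty $P$. Put $d=b-b^o$ and $q=X^T(y-Xb)/N=z-\Gamma d$. Perturbing $b_j$ and using subadditivity gives the first inequality below, and setting $b_j$ to zero gives the second:
$$|q_j|\le\max(1,\Gamma_{jj})\,\tau(P),\qquad P(|b_j|)\le b_jq_j+\Gamma_{jj}b_j^2/2.\tag{7}$$
If $b_j\ne0$, then $q_j=\operatorname{sgn}(b_j)P'(|b_j|)$. Since $z_A=0$, whenever $A\subset\operatorname{supp}b$ we have
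$$(\Gamma d)_A=-w(b),\qquad w(b):=\big(\operatorname{sgn}(b_j)P'(|b_j|)\big)_{j\in A}.\tag{8}$$

The first lemma is a form of the null consistency of Zhang and Zhang (2012), with the sharp constant. Its proof uses Maurey's random rounding, which here reproduces the exact relaxation of the $\ell_0$ penalty of Soubies, Blanc-Féraud and Aubert (2015).

**Lemma 7.** *Fix $\delta>0$ and put $\ell=(1+\delta)\ell_N$. There is a constant $\theta<1$ such that w.h.p. $\|z\|_\infty\le\theta\ell$ and, for all $d\in\mathbb R^p$ and all $P$ with $\tau(P)\ge\ell$,*
$$z^Td\le\theta\Big\{\tfrac12d^T\Gamma d+\sum_{j\notin A}P(|d_j|)\Big\}.$$

*Proof.* Let $\tilde X$ be $X$ projected off the span of $X_A$. For $T\subset A^c$, let $\Pi_T$ be the projection onto the span of $\tilde X_T$. Given $X_A$ and $\varepsilon$, this span is uniformly distributed in a space of dimension $N-r$. For $\beta>1$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
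$$\Pr\Big(\|\Pi_Te\|^2>\frac{\beta|T|}{N-r}\|e\|^2\Big)\le\exp\{|T|(1-\beta+\log\beta)/2\}.$$
The bound is trivial when $|T|\ge N-r$. Take $\beta=(2+\delta)\log p$ and sum over nonempty $T$. Then w.h.p.
$$\|\Pi_Te\|^2/N\le(1+\delta/2)^2\ell_N^2|T|\quad\text{for all }T.$$

Fix $\theta$ with $(1+\delta/2)/(1+\delta)<\theta<1$, and put $g=\max(1,\max_j\Gamma_{jj})$. Singletons give $\|z\|_\infty\le\theta\ell$. For $u$ supported in $A^c$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$z^Tu\le\theta\Big\{\frac{\|\tilde Xu\|^2}{2Ng}+\frac{\ell^2}2\|u\|_0\Big\}.$$

Form $u$ from $d_{A^c}$ by rounding the entries with $|d_j|<\ell$ independently: such an entry becomes $\ell\operatorname{sgn}(d_j)$ with probability $|d_j|/\ell$, and $0$ otherwise. It keeps its mean and has variance $\ell|d_j|-d_j^2$. With $t_j=\min(|d_j|,\ell)$, taking expectations yields
$$z^Td\le\theta\Big\{\tfrac12d^T\Gamma d+\sum_{j\notin A}(\ell t_j-t_j^2/2)\Big\}.$$
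Finally, $\ell t_j-t_j^2/2\le P(t_j)\le P(|d_j|)$. ∎

**Lemma 8.** *Fix $\delta>0$. W.h.p., for every $P$ with $\tau(P)\ge(1+\delta)\ell_N$ and every global minimizer $b$:*

*(a) $\|d\|_1\le C\sqrt r\|d\|$ and $c\|d\|^2\le\sum_{j\in A}\{P(|b_j^o|)-P(|b_j|)\}$;*

*(b) if $\|d\|\le c\ell_N$, then $\operatorname{supp}b\subset A$;*

*(c) if $A\subset\operatorname{supp}b$, then $\|d\|\le C\|w(b)\|$.*

*Proof.* From $F(b)\le F(b^o)$ and Lemma 7,
$$(1-\theta)\Big\{\tfrac12d^T\Gamma d+\sum_{j\notin A}P(|d_j|)\Big\}\le\sum_{j\in A}\{P(|b_j^o|)-P(|b_j|)\}\le rP(t),$$
where $t=\|d_A\|_1/r$. The last step uses subadditivity and Jensen's inequality. If $t=0$, then $d=0$. Otherwise concavity gives $\sum_{j\notin A}\min(1,|d_j|/t)\le Cr$. So at most $Cr$ of these entries exceed $t$ in modulus, and the others have $\ell_1$-norm at most $C\|d_A\|_1$. This proves the first claim in (a), and (5) gives the second.

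If $b_j\ne0$ for some $j\notin A$, then (7), (5) and Lemma 7 give
$$\ell-|d_j|/2\le P(|d_j|)/|d_j|\le\theta\ell+C\|d\|.$$
This proves (b). Part (c) follows from (a), because $P(|b_j^o|)-P(|b_j|)\le P'(|b_j|)|d_j|$. ∎

The next lemma goes in the other direction: an accurate fit forces a high threshold.

**Lemma 9.** *Let $1\le B\le R$ be deterministic. Let $b$ be a global minimizer for a possibly random penalty $P$, and suppose that $n\|d\|^2=O_p(B)$. Then w.h.p.*
$$\tau(P)\ge(1-o(1))\,\sigma\sqrt{2\log(p/B)/N}\qquad\text{and}\qquad\|d\|_1\le C\sqrt s\|d\|.$$

*Proof.* Write $z_{A^c}=\kappa g$, where $\kappa=\|e\|/N=(1+o_p(1))\sigma/\sqrt N$. Given $X_A$ and $\varepsilon$, the vector $g$ is centered Gaussian, and its covariance is the Schur complement of $\Sigma_{AA}$. This matrix has eigenvalues in $[c_0,1/c_0]$. Its diagonal entries satisfy $v_j\le1$ and $\sum_j(1-v_j)\le r/c_0$.

Put $s_0=B\log^3p$, and define $t$ by $\sum_j\Pr(|g_j|>t)=s_0$. Since $r=o(p)$, Gaussian tail bounds give
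$$(2-o(1))\log(p/B)\le t^2\le2\log p.$$
In particular, $t^2\asymp\log p$. Let $J_0=\{j:|g_j|>t\}$ and $J_1=\{j:|g_j|>t+3/t\}$. Both sets have expected size of order $s_0$.

By the Hermite expansion, even functions of two jointly Gaussian centered variables with correlation $\rho_{jl}$ have correlation at most $\rho_{jl}^2$. Since $\sum_l\rho_{jl}^2\le C$, both sizes have variance $O(s_0)$. Thus $|J_0|\asymp|J_1|\asymp s_0$ w.h.p., and (4) gives $\|X_{A\cup J_0}\|^2\le Cn$.

Suppose that $\tau(P)\le\kappa(t+1/t)$. By (4) and (7), $|(\Gamma d)_j|\ge\kappa/t$ on $J_1$. The vector $d$ has at most $N+r$ nonzero entries, so $\|Xd\|^2\le Cn\log p\,\|d\|^2$. Therefore
$$\frac{cs_0}{n\log p}\le\|(\Gamma d)_{J_1}\|^2\le C\log p\,\|d\|^2.$$
This implies $n\|d\|^2\ge cB\log p$, an event of vanishing probability. Hence $\tau(P)>\kappa(t+1/t)$ w.h.p., which proves the first claim.

Let $T=(A\cup J_0)^c$. For $j\in T$, combine (7) with $P(|d_j|)\ge\tau(P)|d_j|-d_j^2/2$ and $|z_j|\le\kappa t$. This gives $d_j(\Gamma d)_j\le-\kappa|d_j|/t+2d_j^2$. Summing, and using Cauchy–Schwarz on $A\cup J_0$, we obtain
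$$d^T\Gamma d+\frac\kappa t\|d_T\|_1\le C\|d\|\sqrt{d^T\Gamma d}+2\|d\|^2.$$
Hence $\|d_T\|_1\le C\sqrt{n\log p}\,\|d\|^2=O_p(\sqrt{B\log p})\|d\|$. Since $|T^c|\le Cs$, the second claim follows. ∎

## Appendix B. The Proof of Theorem 2

*Sufficiency.* We follow the usual argument of Fan and Li (2001). Put $h=b-b^*$. From $F(b)\le F(b^*)$,
$$c\|h\|^2\le O_p(n^{-1/2})\|h\|+\sum_{j\in A}\{P(|b_j^*|)-P(|b_j|)\}.$$
Since $P(1)\to0$, we have $h\xrightarrow{p}0$. The sum is then at most $o(n^{-1/2})\|h\|$, so $h=O_p(n^{-1/2})$.

Suppose $j\notin A$ and $0<|b_j|\le M/\sqrt n$, where $M\ge1$. Deleting $b_j$ changes the loss by $O_p(n^{-1/2})|b_j|$. It lowers the penalty by at least $\sqrt nP(n^{-1/2})|b_j|/M$, which is of larger order. Hence $\operatorname{supp}b=A$ w.h.p., and (8) gives $b-b^o=o_p(n^{-1/2})$.

*Necessity.* Take $b^*=(t,0,\dots,0)^T$ with $t>0$. By (8), $\sqrt nP'(|b_1|)\xrightarrow{p}0$, so $\sqrt nP'(2t)\to0$. The inequality $F(b)\le F(0)$ gives $\limsup P(t/2)\le Ct^2$. For $t<1$ we also have $P(1)-P(t/2)\le P'(t/2)\to0$. Letting $t\downarrow0$ shows that $P(1)\to0$.

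Now take $b^*=0$. If zero is a minimizer, comparison with $\pm(n^{-1/2},0,\dots,0)^T$ gives
$$|X_1^T\varepsilon|/\sqrt n\le\Gamma_{11}/2+nP(n^{-1/2}).$$
Since $X_1^T\varepsilon/\sqrt n$ has a nondegenerate normal limit, $nP(n^{-1/2})\to\infty$. ∎

We also justify the equivalence stated after Definition 1. That definition clearly implies the normal limit. Conversely, suppose that $b$ is selection consistent and has the oracle's limit law, and let $v=\operatorname{sgn}(b^*)$. The variables $\sqrt n\,v^T\Gamma(b^o-b^*)$ and $\sqrt n\,v^T\Gamma(b-b^*)$ have the same limit law. By (8), their difference is w.h.p. $\sqrt n\|w(b)\|_1\ge0$. It therefore tends to zero in probability, and so does $\sqrt n(b-b^o)$.

## Appendix C. The Proof of Theorem 3

A subscript $k$ attaches the objects of Appendix A to sample $k$. Let $X^k$ and $\varepsilon^k$ be the design and errors in the validation fold $V_k$. In Steps 1–3, $\lambda$ is either $\lambda^\circ$ or $\hat\lambda$, and we write $P=P_\lambda$, $b_k=b_k(\lambda)$ and $d_k=b_k-b_k^o$. Put $\nu=\sqrt n\,a$. Condition (B) implies $\nu\to\infty$ and $R\log\nu=o(\nu)$.

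**Step 1: a preliminary rate.** Condition on the $k$th training sample and on $\varepsilon^k$. For a vector $h$ determined by the training sample, $X^kh\sim N(0,h^T\Sigma h\,I)$. Uniformly over $|\Lambda|$ such vectors, we therefore have w.h.p.
$$\|X^kh\|^2\asymp n\|h\|^2,\qquad|(\varepsilon^k)^TX^kh|\le O_p(\sqrt{nH})\|h\|.\tag{9}$$
By assumption and (6), $n\|b_k(\lambda^\circ)-b^*\|^2=O_p(r)$. Since $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\lambda^\circ)$, (9) gives, for both values of $\lambda$,
$$n\|b_k-b^*\|^2=O_p(R),\qquad n\|d_k\|^2=O_p(R).\tag{10}$$
In particular, $b_k$ has the signs of $b^*$ on $A$. Lemma 9 with $B=R$ shows that (5) applies to $d_k$. Then (8) gives $\|w(b_k)\|\le C\|d_k\|$.

**Step 2: regularity of the penalty near the signal.** Let $j\in A$ and $\beta=|b_j^*|$. By (7) and Step 1, $P(\beta/4)\le P(|b_{1,j}|)\le C\beta^2$. Hence $P'(\beta/4)\le C\beta$.

Put $\omega=1/(na)$. The function $P'+\omega$ is completely monotone, so its logarithm is convex and decreasing. On $[\beta/2,\infty)$ this logarithm therefore has Lipschitz constant at most
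$$\frac4\beta\log\Big(1+\frac{C\beta}\omega\Big)\le\frac{C\log\nu}a.$$
Write $w^*=w(b^*)$ and $W=W(\lambda)=\|w^*\|+\sqrt r\,\omega$. Note that $w^*$ is $\lambda$ times a deterministic vector, and that $\sqrt{nr}\,\omega\to0$. We have shown that
$$\|w(b)-w^*\|\le\frac{C\log\nu}a\|b-b^*\|\,W\quad\text{whenever }\|b-b^*\|\le\frac a{\log\nu}.\tag{11}$$
Together with Step 1, this yields
$$\|w(b_k)-w^*\|=o_p(R^{-1/2})W,\qquad W\le C\|d_k\|+o(n^{-1/2}).\tag{12}$$
In particular, $\sqrt n\,W(\lambda^\circ)\to0$.

**Step 3: the selected threshold.** Let $f_k=\varepsilon^k-X^kh_k^o$ be the validation residual of the oracle, and put $\mathrm{CV}^o=\sum_k\|f_k\|^2$. Then
$$\mathrm{CV}(\lambda)-\mathrm{CV}^o=\sum_{k=1}^K\big\{\|X^kd_k\|^2-2f_k^TX^kd_k\big\}.\tag{13}$$
By (9), and Bernstein's inequality for products of Gaussian variables, we have uniformly over the grid
$$f_k^TX^kd_k=-\frac nK(h_k^o)^T\Sigma d_k+O_p(\sqrt{nH})\|d_k\|.$$
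At the deterministic point $\lambda^\circ$, we may replace $H$ by $1$. By (5), (8), (12) and (6),
$$(h_k^o)^T\Sigma d_k=-(h^o_{k})_A^Tw^*+o_p(n^{-1/2})(W+\|d_k\|)=O_p(n^{-1/2})\|d_k\|+o_p(1/n).$$
The last equality uses the fact that $w^*$ has a deterministic direction. It follows that
$$\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\lambda^\circ)=\mathrm{CV}^o+o_p(1).\tag{14}$$
Now (9) and (13) improve (10) to $n\|d_k\|^2=O_p(H)$. A second use of Lemma 9, with $B=H$, gives for both values of $\lambda$
$$\tau(P_\lambda)\ge(1-o_p(1))\ell_m=(1-o_p(1))\sqrt{K/(K-1)}\;\ell_n.\tag{15}$$
Thus Lemma 8 applies to $\hat b$ on the full sample.

**Step 4: the selected bias.** We show that
$$\sqrt n\,W(\hat\lambda)\xrightarrow{p}0.\tag{16}$$
If $\hat\lambda\le4\lambda^\circ$, then $W(\hat\lambda)\le4W(\lambda^\circ)$. So we work on the event $\hat\lambda>4\lambda^\circ$ and take $\lambda=\hat\lambda$.

Substituting $t=2u$ in the definition of $\tau$ shows that $\tau(4P)\ge2\tau(P)$. By (15), $\tau(P_{\hat\lambda})\ge\frac32\ell_m$ w.h.p. Also $\|d_k\|=o_p(\ell_m)$, because $H=o(\log p)$. Lemma 8(b) therefore gives $\operatorname{supp}b_k=A$.

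For the rest of this step, restrict all vectors and matrices to the variables in $A$. By (8), (5) and (12),
$$d_k=-\Sigma^{-1}w^*+o_p(R^{-1/2})W,$$
where the remainder is measured in norm. The normal equations give $(X^k)^Tf_k=n\Gamma_0(b_0^o-b_k^o)$, which has norm $O_p(\sqrt{nr})$. They also give $\sum_{k=1}^K\Gamma_k(b_0^o-b_k^o)=0$. Consequently,
$$\Big\|\sum_k(X^k)^Tf_k\Big\|=n\Big\|\sum_k(\Gamma_0-\Gamma_k)(b_0^o-b_k^o)\Big\|=O_p(\varrho\sqrt{nr})=o_p(\sqrt n).$$
The leading term of $d_k$ is the same in every fold, so $\sum_kf_k^TX^kd_k=o_p(\sqrt nW)$. By (9) and (12)–(14),
$$cnW^2\le o_p(\sqrt nW)+o_p(1).$$
This proves (16).

**Step 5: passage to the full sample.** Choose deterministic sequences $\xi$ and $\rho$ with
$$R\ll\xi\ll\sqrt n\,\rho\ll\nu/\log\nu.$$
We prove that $\|\hat b-b^*\|\le\rho$ w.h.p.

Let $\lambda\in\{\lambda^\circ,\hat\lambda\}$. Expand the training loss at $b_k$, and bound the penalty at $b^*$ by its tangent at $b_k$ on $\operatorname{supp}b_k$. The signs agree on $A$, so stationarity cancels the linear terms. This leaves
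$$F_{k,\lambda}(b^*)-F_{k,\lambda}(b_k)\le\tfrac12(b_k-b^*)^T\Gamma_k(b_k-b^*)=O_p(R/n).$$
Hence w.h.p. both $\lambda^\circ$ and $\hat\lambda$ belong to
$$I=\{\lambda>0:F_{k,\lambda}(b^*)\le F_{k,\lambda}(b)+\xi/n\ \text{ for all }b\text{ and }1\le k\le K\}.$$
Each constraint is affine in $\lambda$, so $I$ is an interval.

Call $\lambda\in\Lambda$ *exceptional* if it has a witness $h$ satisfying
$$\|h\|\ge\rho,\qquad\|h\|_1\le\sqrt s\|h\|,\qquad F_{0,\lambda}(b^*+h)\le F_{0,\lambda}(b^*).$$
By Lemma 8(a) and (6), w.h.p. the event $\|\hat b-b^*\|>\rho$ makes $\hat\lambda$ exceptional. Let $\lambda_-\le\lambda^\circ\le\lambda_+$ be the nearest exceptional points on the two sides of $\lambda^\circ$, when they exist. If $\hat\lambda$ is exceptional and $\lambda^\circ,\hat\lambda\in I$, then one of $\lambda_\pm$ lies in $I$. It remains to show that this has vanishing probability.

Condition on $\mathcal G=(\varepsilon,X^TX,X^T\varepsilon)$, computed from the full sample. This fixes $\lambda_\pm$ and their sets of witnesses. Take one of the two points and a witness $h$, and put $\Delta_k=F_{k,\lambda}(b^*+h)-F_{k,\lambda}(b^*)$. If the point lies in $I$, then every $\Delta_k\ge-\xi/n$, while their average is nonpositive by (2). Thus
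$$|\Delta_2-\Delta_1|\le K\xi/n.\tag{17}$$

Write $Xh=\beta\varepsilon+\zeta U$, where $\zeta\ge0$ and $U$ is a unit vector orthogonal to $\varepsilon$. The scalars $\beta$ and $\zeta$ are determined by $\mathcal G$. The conditional law of $X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $\varepsilon$. Hence $U$ is conditionally uniform on the unit sphere of $\varepsilon^\perp$.

On a $\mathcal G$-measurable event of probability tending to one, (5) holds and $\|X^T\varepsilon\|_\infty\le C\sqrt{n\log p}$. On this event $\|Xh\|\ge c\sqrt n\|h\|$ and $|\varepsilon^TXh|=o(\|\varepsilon\|\|Xh\|)$. Therefore
$$\zeta\ge c\sqrt n\,\rho\gg\xi,\qquad|\beta|=o(\zeta/\sqrt n).$$

Let $D$ be the diagonal matrix with entries $1$ on $V_1$, $-1$ on $V_2$ and $0$ elsewhere. The penalties cancel in $\Delta_2-\Delta_1$, and
$$2m(\Delta_2-\Delta_1)=(\beta^2-2\beta)\,\varepsilon^TD\varepsilon-2(1-\beta)\zeta\,Y_1+\frac{\zeta^2}{\sqrt n}\,Y_2,$$
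where $Y=(U^TD\varepsilon,\ \sqrt n\,U^TDU)$. The coefficient vector of $Y$ has norm at least $\zeta$: use its first entry if $\zeta\le\sqrt n$, and its second otherwise. So (17) confines $Y$ to a strip that is determined by $\mathcal G$ and has width $O(\xi/\zeta)=o(1)$.

Represent $U$ as the normalized projection of a standard Gaussian vector $g$ onto $\varepsilon^\perp$. In probability,
$$\varepsilon^TD\varepsilon/n\to0,\qquad\varepsilon^TD^2\varepsilon/n\to2\sigma^2/K,\qquad\max_i|\varepsilon_i|/\sqrt n\to0.$$
It follows that $Y=n^{-1/2}(g^TD\varepsilon,\ g^TDg)+o_p(1)$. Since $\operatorname{tr}D=0$, Lindeberg's theorem shows that the conditional law of $Y$ converges in probability to $N(0,\operatorname{diag}(2\sigma^2/K,4/K))$. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). The strip therefore has vanishing probability, as required.

**Step 6: the oracle property.** By Step 5, (11) and (16), w.h.p. $A\subset\operatorname{supp}\hat b$ and
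$$\|w(\hat b)\|\le2W(\hat\lambda)=o_p(n^{-1/2}).$$
Lemma 8(c) gives $\|\hat b-b_0^o\|=o_p(n^{-1/2})$, and Lemma 8(b) gives $\operatorname{supp}\hat b=A$. Finally, by (5),
$$\sqrt n\,u^T\Sigma_{AA}^{1/2}(h_0^o)_A=n^{-1/2}u^T\Sigma_{AA}^{-1/2}X_A^T\varepsilon+O_p(\varrho\sqrt r).$$
Given $\varepsilon$, the first term is $N(0,\|\varepsilon\|^2/n)$, and $\varrho\sqrt r\to0$. The last assertion of the theorem is (15). ∎

## Appendix D. The Proof of Proposition 4

Add a grid point $\lambda'>0$ with $P_{\lambda'}(1)=o(1/n)$. On each sample, the estimator at $\lambda'$ is within $o_p(n^{-1/2})$ of least squares on all $p$ variables. In particular, it has full support w.h.p.

Whiten the predictors so that the first $r$ of them span the relevant ones. By the central limit theorem,
$$\mathrm{CV}(\lambda')-\mathrm{CV}(\lambda^\circ)\xrightarrow{d}\sum_{k=1}^K\big(\|\bar Z_{-k}\|^2-2Z_k^T\bar Z_{-k}\big).$$
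Here the $Z_k$ are independent $N(0,\sigma^2I_{p-r})$ vectors, and $\bar Z_{-k}$ is the mean of those other than $Z_k$. The limit is negative near any point with $Z_1=\dots=Z_K\ne0$. Hence $\liminf\Pr(\hat\lambda=\lambda')>0$. ∎

## Appendix E. The Proofs of Proposition 5 and Corollary 6

*Proposition 5.* We work on the first training sample. By (6), w.h.p. $|b_j^o|\ge3a/4$ on $A$. For $j\in A$, the inequality $|b_j|<a/2$ then forces $|d_j|\ge a/4$. Lemma 8(a) and concavity give
$$c\|d\|^2\le\sqrt r\,P'(a/2)\|d\|+16P(a)\|d\|^2/a^2.$$
Thus $\|d\|=o_p(n^{-1/2})$, and Lemma 8(b) gives $\operatorname{supp}b=A$ w.h.p. ∎

*Corollary 6.* Here $H=O(\log\log n)$, and (B) holds in both cases. In case (i), set $\delta=1$. The ratio of adjacent grid points tends to one, so some $\lambda^\circ\in\Lambda$ gives
$$P(t)=\tfrac12\mu^2(1-e^{-\sqrt nt}),\qquad\mu/\ell_m\to1+\delta/2.$$
Since $\sqrt n\mu\to\infty$, treating $t\le\mu/4$ and $t>\mu/4$ separately gives $\tau(P)\ge(1-o(1))\mu$. For every fixed $\kappa>0$,
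$$\sqrt{nr}\,P'(\kappa a)\le C\sqrt r\,(\log p)\,e^{-\kappa\sqrt n\,a}\to0.\tag{18}$$
In case (i), $P(a)\le\mu^2/2=o(a^2)$, so Proposition 5 applies.

In case (ii), fix $\kappa\in(0,1/2)$ with $(1-\kappa)(1+\delta)>1+\delta/2$. By Lemma 8(a) and (5),
$$0\ge F(b)-F(b^o)\ge\sum_{j=1}^p\Big\{\frac{1-\varrho}2d_j^2-z_jd_j+P(|b_j|)-P(|b_j^o|)\Big\}.$$
The terms with $j\notin A$ are nonnegative, because $\|z\|_\infty\le\theta\tau(P)$ by Lemma 7. If $j\in A$ and $|b_j|<\kappa a$, then $|d_j|\ge(1+c)\mu$, and the term is at least $cd_j^2$. Each remaining term is at least $cd_j^2-P'(\kappa a)|d_j|$. By (18), $\|d_A\|=o_p(n^{-1/2})$, so $|b_j|\ge\kappa a$ on $A$. Parts (c) and (b) of Lemma 8 now give the oracle property at $\lambda^\circ$.

In both cases Theorem 3 completes the proof. ∎
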